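# Exact conditions for stochastically ordering linear combinations of i.i.d. nonnegative log-concave random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization of suitably transformed weights orders linear combinations of i.i.d. nonnegative random variables when a matching nonlinear transform of the variables has a log-concave density. The case in which the variables themselves are log-concave is excluded from this theory (*Bernoulli* **19** (2013) 1776–1789). We settle it for nonnegative weights. The inequality $\sum a_iX_i\le_{\rm st}\sum b_iX_i$ holds for all i.i.d. nonnegative log-concave $X_i$ if and only if, for every $k$, both the sum of the $k$ largest and the sum of the $k$ smallest weights are at least as large for $\mathbf b$ as for $\mathbf a$. Sharp quantile bounds follow. The condition remains sufficient for exchangeable nonnegative variables whose joint density is quasi-concave and has a common coordinatewise mode. For independent log-concave variables that are only ordered in likelihood ratio, nothing beyond the componentwise order of the sorted weights is valid in general.

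## 1. Introduction

The total lifetime of a standby system and the aggregate loss of a portfolio are both of the form $\sum a_iX_i$, with nonnegative weights and nonnegative random variables. The distribution of such a sum is rarely explicit. It is therefore useful to have conditions on the weights alone that order two such sums for a whole class of distributions.

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) and nonnegative, and let $p^{-1}+q^{-1}=1$. When $X_i^p$ has a log-concave density with $0<p<1$, Karlin and Rinott [4] obtained
$$
(a_1^q,\dots,a_n^q)\succeq_{\rm m}(b_1^q,\dots,b_n^q)\quad\Longrightarrow\quad\sum_{i=1}^n a_iX_i\ge_{\rm st}\sum_{i=1}^n b_iX_i .\tag{1.1}
$$
The orders are defined in Section 2. Yu [13] showed that the conclusion is reversed for $p>1$, and that (1.1) holds with $\log a_i,\log b_i$ in place of $a_i^q,b_i^q$ when $\log X_i$ is log-concave.

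Pan, Xu and Hu [8] placed these results in one framework. They take smooth, strictly monotone $\phi,\psi$ with $\phi''(u)\psi''(v)\phi(u)\psi(v)\ge[\phi'(u)\psi'(v)]^2$ and assume that $\psi^{-1}(X_i)$ is log-concave. Then
$$
(\phi^{-1}(a_1),\dots,\phi^{-1}(a_n))\succeq_{\rm m}(\phi^{-1}(b_1),\dots,\phi^{-1}(b_n))\tag{1.2}
$$
orders the two sums, in a direction determined by the convexity or concavity of $\phi$. They also treated variables ordered in likelihood ratio, continuing [12]; see [5] for related work.

The most familiar class, that of log-concave $X_i$, corresponds to $\psi(x)=x$ and is not covered. Remark 3.4 of [8] points out that ordinary majorization cannot serve here, because it leaves the mean unchanged. What majorization does give is the convex order [7], a peakedness comparison for symmetric log-concave variables [9], and a unique crossing of distribution functions for gamma variables of shape at least one [3, 14]. It can give a nontrivial usual stochastic order when the mean is infinite [2].

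This leaves a question that seems not to have been raised: *which pairs of weight vectors are stochastically ordered for every nonnegative log-concave distribution?* Componentwise comparison of the sorted weights is obviously sufficient, and we know of no other sufficient condition in the literature for this class. We prove that, for $\mathbf a,\mathbf b\in\mathbb R_+^n$,
$$
\sum_{i=1}^n a_iX_i\le_{\rm st}\sum_{i=1}^n b_iX_i\ \text{ for all i.i.d. nonnegative log-concave }X_i
\quad\Longleftrightarrow\quad
\mathbf a\preceq_{\rm w}\mathbf b\ \text{ and }\ \mathbf b\preceq^{\rm w}\mathbf a .\tag{1.3}
$$
For example,
$$
4X_1+4X_2+X_3\le_{\rm st}5X_1+3X_2+2X_3 .\tag{1.4}
$$
By [7] and monotonicity, the first condition in (1.3) yields the increasing convex order, and the second yields the increasing concave order. Together, these two orders are in general weaker than the usual stochastic order. Log-concavity closes the gap.

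For $n=2$, the condition in (1.3) is just the componentwise order. The new comparisons thus involve at least three weights at once, and the usual reduction to two coordinates is unavailable. We bound instead the total variation, in the index $i$, of the conditional means $\mathsf E[X_i\mid\sum c_jX_j=t]$.

Section 3 contains the proof of (1.3) and its consequences. Section 4 examines what remains when independence or identical distribution is dropped, and closes with an example.

## 2. Preliminaries

Throughout, $n\ge2$, $x_+=\max\{x,0\}$, and "increasing" and "decreasing" are meant in the weak sense. A random variable is called log-concave if it has a log-concave density. General references are [10] for stochastic orders and [6] for majorization.

**Definition 2.1.** We write $X\le_{\rm st}Y$ if $\mathsf P(X>t)\le\mathsf P(Y>t)$ for all $t$. If $X$ and $Y$ have densities $f$ and $g$, we write $X\le_{\rm lr}Y$ if $f(u)g(v)\ge f(v)g(u)$ whenever $u\le v$.

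Let $x_{(1)}\le\dots\le x_{(n)}$ and $x_{[1]}\ge\dots\ge x_{[n]}$ be the two monotone arrangements of $\mathbf x\in\mathbb R^n$.

**Definition 2.2.** For $\mathbf a,\mathbf b\in\mathbb R^n$, consider the conditions
$$
\sum_{i=1}^k a_{[i]}\le\sum_{i=1}^k b_{[i]},\qquad k=1,\dots,n,\tag{2.1}
$$
$$
\sum_{i=1}^k a_{(i)}\le\sum_{i=1}^k b_{(i)},\qquad k=1,\dots,n.\tag{2.2}
$$
We write

- $\mathbf a\preceq_{\rm w}\mathbf b$ (weak submajorization) if (2.1) holds;
- $\mathbf b\preceq^{\rm w}\mathbf a$ (weak supermajorization) if (2.2) holds;
- $\mathbf a\preceq_{\rm m}\mathbf b$ (majorization) if (2.1) holds with equality for $k=n$;
- $\mathbf a\trianglelefteq\mathbf b$ if both (2.1) and (2.2) hold.

Let $\mathscr K_n$ be the class of compact, convex, permutation invariant subsets of $\mathbb R_+^n$. For $m\ge0$, let $\mathscr K_n(m)$ consist of those $K\in\mathscr K_n$ for which
$$
(x_1,x_2,\dots,x_n)\in K\quad\Longrightarrow\quad(m,x_2,\dots,x_n)\in K .
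$$
The indicator $1_K$ is regarded as a function on all of $\mathbb R^n$.

Two elementary lemmas will be needed. The first is a case of Rado's theorem. The second is the Laplace principle, and it supplies the necessity statements.

**Lemma 2.3.** *Let $K\in\mathscr K_3$ and $\mathbf u\in K$. If $\mathbf v\in\mathbb R^3$ has the same sum as $\mathbf u$, and all its components lie in $[u_{(1)},u_{(3)}]$, then $\mathbf v\in K$.*

**Proof.** In dimension three, the assumptions say that $\mathbf v\preceq_{\rm m}\mathbf u$. Hence $\mathbf v$ is a convex combination of permutations of $\mathbf u$ ([6], Section 2.B). ∎

**Lemma 2.4.** *Let $U$ be a closed subset and $V$ a relatively open subset of $[0,1]^n$, and let $\boldsymbol\lambda\in\mathbb R^n$. Suppose that some $\mathbf v\in V$ satisfies $\boldsymbol\lambda\cdot\mathbf x<\boldsymbol\lambda\cdot\mathbf v$ for all $\mathbf x\in U$. Let $X_1,\dots,X_n$ be independent, with $X_i$ having density proportional to $e^{N\lambda_ix}$ on $[0,1]$. Then $\mathsf P(\mathbf X\in U)<\mathsf P(\mathbf X\in V)$ for all large $N$.*

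**Proof.** We may assume that $U$ is nonempty. Put $\kappa=\max_U\boldsymbol\lambda\cdot\mathbf x$. For small $\eta>0$, the set $V_0=\{\mathbf x\in V:\boldsymbol\lambda\cdot\mathbf x>\kappa+\eta\}$ has positive volume. The ratio of the two probabilities is at most $e^{-N\eta}/\operatorname{vol}(V_0)$. ∎

## 3. i.i.d. log-concave random variables

The main theorem is preceded by four lemmas. As in Anderson [1], we decompose a density into indicators of convex sets. Lemma 3.1 is an inequality in a plane, and Lemma 3.2 integrates it. Lemma 3.3 passes to $n$ variables by a telescoping argument, and Lemma 3.4 proves the ordering for uniform distributions. The pairing of points in Lemma 3.1 is in the spirit of [9] and [13]. The interchange of two coordinates in Lemma 3.3 is a standard device, used for example in [11].

**Lemma 3.1.** *Let $K\in\mathscr K_3$, $(m,y,z)\in\mathbb R^3$ and $\theta\in[0,1]$. Put*
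$$
P(s)=(m+\theta s,\ y-s,\ z+(1-\theta)s),\qquad Q(r)=(m,\ y+r,\ z-r),
$$
*and*
$$
I=\int_{-\infty}^0(m+\theta s)1_K(P(s))\,ds+\int_0^\infty(m-y+z+2s)1_K(P(s))\,ds,
$$
$$
J=\int_0^\infty(y-z+2r)1_K(Q(r))\,dr .
$$
*Then $0\le J\le I$.*

**Proof.** The sets $A=\{s:P(s)\in K\}$ and $B=\{r:Q(r)\in K\}$ are compact intervals, possibly empty. When $A$ is nonempty, write $A=[s_-,s_+]$. Permutation invariance shows that $B$ is symmetric about $(z-y)/2$, the zero of $y-z+2r$. The first integrand in $I$ is nonnegative, because $K\subset\mathbb R_+^3$. Put $\ell(s)=m-y+z+2s$, and note that $\ell(s)=x_1-x_2+x_3$ when $P(s)=(x_1,x_2,x_3)$.

*(1) Suppose that $(m,y,z)\notin K$.* Then neither $A$ nor $B$ contains $0$. Thus $B$ lies on one side of $0$, and its symmetry gives $J=0$. If $A\subset(-\infty,0)$, then $I\ge0$. Otherwise $0<s_-\le s_+$ and
$$
I=\tfrac12(s_+-s_-)\,[\ell(s_-)+\ell(s_+)].
$$
This is nonnegative if $\ell(s_-)\ge0$. Assume then that $e=-\ell(s_-)>0$, and write $P(s_-)=(x_1,x_2,x_3)$, so that $e=x_2-x_1-x_3$. We have
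$$
P(s_-+e)=(x_1+\theta e,\ x_1+x_3,\ x_3+(1-\theta)e).
$$
All three components lie between $\min\{x_1,x_3\}$ and $x_2$. Lemma 2.3 gives $s_+\ge s_-+e$. Hence $\ell(s_+)\ge e$, and again $I\ge0$.

*(2) Suppose that $(m,y,z)\in K$.* Then $s_-\le0\le s_+$, and $B=[-\sigma,\rho]$ with $\rho,\sigma\ge0$ and $\sigma-\rho=y-z$. Write $Q(\rho)=(m,Y,Z)\in K$, where
$$
Y=y+\rho=z+\sigma,\qquad Z=z-\rho=y-\sigma\ge0 .
$$
In particular $y,z\in[Z,Y]$ and $Y\ge y\ge\sigma$. Direct integration gives
$$
J=\rho\sigma,\qquad I=\int_{s_-}^0(m+\theta s)\,ds+s_+(m+s_++\rho-\sigma).\tag{3.1}
$$
We now apply Lemma 2.3 with $\mathbf u=(m,Y,Z)$.

If $m\le z$, consider $P(\sigma)=(m+\theta\sigma,\ Z,\ Y-\theta\sigma)$. Its first component is in $[m,Y]$ and its third is in $[z,Y]$, so it belongs to $K$. Thus $s_+\ge\sigma$, and (3.1) yields $I\ge\sigma(m+\rho)\ge J$.

If $m>z$, consider $P(-\rho)=(m-\theta\rho,\ Y,\ Z+\theta\rho)$. Its first component is in $[Z,m]$ and its third is in $[Z,z]$, so it belongs to $K$. Thus $s_-\le-\rho$, and the integral in (3.1) is at least $\rho(m-\rho)$.

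We claim that in this case also $m+s_+\ge Y$. This is clear if $m\ge Y$. If $z<m<Y$, then $0<Y-m<\sigma$, and the components of $P(Y-m)$ lie in $[m,Y]$, $[Z,y]$ and $[z,Y]$, respectively. Hence $P(Y-m)\in K$, which proves the claim. Since $Y\ge\sigma$, it follows that
$$
I\ge\rho(m-\rho)+s_+\rho\ge\rho(Y-\rho)=\rho y\ge\rho\sigma=J .\qquad∎
$$

**Lemma 3.2.** *Let $K\in\mathscr K_3$, $m,t\in\mathbb R$ and $0\le\beta<\alpha\le1$. With $\xi=t-\alpha y-\beta z$,*
$$
\iint(y-z)\,1_K(\max\{\xi,m\},y,z)\,dy\,dz\le\iint\xi\,1_K(\xi,y,z)\,dy\,dz .\tag{3.2}
$$

**Proof.** The right side of (3.2) minus the left side equals $\mathcal I-\mathcal J$, where
$$
\mathcal I=\iint\big[\xi-(y-z)1_{\{\xi\ge m\}}\big]1_K(\xi,y,z)\,dy\,dz,
$$
$$
\mathcal J=\iint(y-z)1_{\{\xi<m\}}1_K(m,y,z)\,dy\,dz .
$$
For $w\in\mathbb R$, let
$$
y_w=\frac{t-m-\beta w}{\alpha-\beta},\qquad z_w=\frac{\alpha w-t+m}{\alpha-\beta},
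$$
so that $y_w+z_w=w$ and $\alpha y_w+\beta z_w=t-m$. Set $\theta=(\alpha-\beta)/(1-\beta)\in(0,1]$. Denote by $I_w$ and $J_w$ the quantities of Lemma 3.1 for the point $(m,y_w,z_w)$ and this $\theta$.

In $\mathcal J$, substitute $(y,z)=(y_w+r,\ z_w-r)$. The Jacobian has absolute value $1$, and $\xi=m-(\alpha-\beta)r$. Hence $\mathcal J=\int J_w\,dw$.

In $\mathcal I$, substitute $(y,z)=(y_w-s,\ z_w+(1-\theta)s)$. Since $\alpha-\beta(1-\theta)=\theta$, we have $\xi=m+\theta s$, and the Jacobian is $\theta/(\alpha-\beta)=1/(1-\beta)$. Also $\xi-(y-z)=m-y_w+z_w+2s$. Hence $\mathcal I=(1-\beta)^{-1}\int I_w\,dw$.

Since $0\le J_w\le I_w$ for every $w$, we obtain $\mathcal I\ge\mathcal J$. ∎

**Lemma 3.3.** *Let $K\in\mathscr K_n(m)$, $c_1>\dots>c_n>0$ and $t\in\mathbb R$. Define*
$$
M_i=M_i(\mathbf c,t)=\frac1{|\mathbf c|}\int_{K\cap\{\mathbf c\cdot\mathbf x=t\}}x_i\,d\mathcal H^{n-1}(\mathbf x),
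$$
*where $|\mathbf c|$ is the Euclidean norm and $\mathcal H^{n-1}$ is surface measure. Then*
$$
\sum_{i=1}^{n-1}(M_i-M_{i+1})_+\le M_1 .\tag{3.3}
$$

**Proof.** We first show that
$$
\sum_{i=j+1}^{n-1}(M_i-M_{i+1})_+\le M_j,\qquad j=1,\dots,n-1.\tag{3.4}
$$
For $j=n-1$ the sum is empty, so let $j\le n-2$. Write $\mathbf x'=(x_l)_{l\ne j}$, and let $(u,\mathbf x')$ denote the point with $j$th coordinate $u$ and remaining coordinates $\mathbf x'$. Put $\xi=(t-\sum_{l\ne j}c_lx_l)/c_j$. Parametrizing the hyperplane by $\mathbf x'$ gives
$$
c_jM_j=\int\xi\,1_K(\xi,\mathbf x')\,d\mathbf x',\qquad c_jM_i=\int x_i\,1_K(\xi,\mathbf x')\,d\mathbf x'\quad(i\ne j).
$$

Define $h(u,\mathbf x')=1_K(\max\{u,m\},\mathbf x')$. If the set $\{u:(u,\mathbf x')\in K\}$ is nonempty, it is an interval $[u_-,u_+]$ containing $m$. In that case
$$
h=1_{\{u\le u_+\}},\qquad h-1_K=1_{\{u<u_-\}} .
$$
If the set is empty, both functions vanish. Thus $h$ and $h-1_K$ are decreasing in $u\in\mathbb R$, permutation invariant in $\mathbf x'$, and zero for $\mathbf x'$ outside a bounded set.

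Let $H$ be either of these two functions, and let $j<i<n$. Interchanging $x_i$ and $x_{i+1}$ changes $\xi$ into $\xi^*=\xi+(c_i-c_{i+1})(x_i-x_{i+1})/c_j$. Therefore
$$
\int(x_i-x_{i+1})H(\xi,\mathbf x')\,d\mathbf x'
=\int_{\{x_i>x_{i+1}\}}(x_i-x_{i+1})\big[H(\xi,\mathbf x')-H(\xi^*,\mathbf x')\big]\,d\mathbf x'\ge0 .
$$
The choices $H=h$ and $H=h-1_K$ together show that
$$
c_j(M_i-M_{i+1})_+\le\int(x_i-x_{i+1})h(\xi,\mathbf x')\,d\mathbf x' .
$$
The right sides telescope, so
$$
c_j\sum_{i=j+1}^{n-1}(M_i-M_{i+1})_+\le\int(x_{j+1}-x_n)h(\xi,\mathbf x')\,d\mathbf x' .
$$

Now fix all coordinates other than $x_j,x_{j+1},x_n$. The resulting section of $K$ belongs to $\mathscr K_3$. Apply Lemma 3.2 to it, with $y=x_{j+1}$, $z=x_n$, $\alpha=c_{j+1}/c_j$ and $\beta=c_n/c_j$, and then integrate over the fixed coordinates. This bounds the last integral by $\int\xi\,1_K(\xi,\mathbf x')\,d\mathbf x'=c_jM_j$, and (3.4) follows.

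If $M_1>\dots>M_n$, the left side of (3.3) is $M_1-M_n\le M_1$. Otherwise, let $j$ be the smallest index with $M_j\le M_{j+1}$. The terms with $i\le j$ add up to $M_1-M_j$, and by (3.4) the others add up to at most $M_j$. ∎

**Lemma 3.4.** *Let $\mathbf X$ be uniformly distributed on a set $K\in\mathscr K_n(m)$ of positive volume. If $\mathbf a,\mathbf b\in\mathbb R_+^n$ and $\mathbf a\trianglelefteq\mathbf b$, then $\mathbf a\cdot\mathbf X\le_{\rm st}\mathbf b\cdot\mathbf X$.*

**Proof.** Since $\mathbf X$ is exchangeable, we may arrange both vectors in decreasing order. Adding $\varepsilon(n+1-i)$ to both $a_i$ and $b_i$ preserves (2.1) and (2.2), and $\le_{\rm st}$ is closed under weak limits. We may therefore assume that both vectors are positive and strictly decreasing. The same is then true of $\mathbf c(\tau)=\mathbf a+\tau\mathbf d$ for $0\le\tau\le1$, where $\mathbf d=\mathbf b-\mathbf a$.

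For an increasing, continuously differentiable function $\Phi$,
$$
\frac{d}{d\tau}\int_K\Phi(\mathbf c(\tau)\cdot\mathbf x)\,d\mathbf x=\int_{\mathbb R}\Phi'(t)\sum_{i=1}^nd_iM_i(\mathbf c(\tau),t)\,dt .\tag{3.5}
$$
Put $T_k=\sum_{i>k}d_i$. Conditions (2.2) and (2.1) give, respectively, $T_k\ge0$ and $T_k\le T_0$ for $0\le k<n$. Summation by parts and Lemma 3.3 yield
$$
\sum_{i=1}^nd_iM_i=T_0M_1-\sum_{k=1}^{n-1}T_k(M_k-M_{k+1})\ge T_0\Big[M_1-\sum_{k=1}^{n-1}(M_k-M_{k+1})_+\Big]\ge0 .
$$
Thus (3.5) is nonnegative, and $\mathsf E\Phi(\mathbf a\cdot\mathbf X)\le\mathsf E\Phi(\mathbf b\cdot\mathbf X)$. Approximating indicators of half-lines by such $\Phi$ completes the proof. ∎

We can now prove the main result.

**Theorem 3.5.** *For $\mathbf a,\mathbf b\in\mathbb R_+^n$, consider the inequality*
$$
\sum_{i=1}^na_iX_i\le_{\rm st}\sum_{i=1}^nb_iX_i .\tag{3.6}
$$
*The following statements are equivalent:*

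*(i) $\mathbf a\trianglelefteq\mathbf b$;*

*(ii) (3.6) holds for all i.i.d. nonnegative log-concave $X_1,\dots,X_n$;*

*(iii) for every $\lambda\in\mathbb R$, (3.6) holds for i.i.d. $X_1,\dots,X_n$ with density proportional to $e^{\lambda x}$ on $[0,1]$.*

**Proof.** Assume (i). Take the upper semicontinuous version of the common density $f$, which attains its maximum at some $m\ge0$. The joint density $g(\mathbf x)=\prod f(x_i)$ vanishes outside $\mathbb R_+^n$, is permutation invariant, has convex level sets $L_u=\{g>u\}$, and satisfies
$$
g(x_1,x_2,\dots,x_n)\le g(m,x_2,\dots,x_n)\qquad\text{for all }\mathbf x .\tag{3.7}
$$
For $u>0$, the set $L_u$ has finite volume. If this volume is positive, convexity implies that $L_u$ is bounded and differs from its closure $K_u$ by a null set. By (3.7), $K_u\in\mathscr K_n(m)$. Since $g=\int_0^\infty1_{L_u}\,du$, the law of $\mathbf X$ is a mixture of the uniform laws on these sets $K_u$. Lemma 3.4 applies to each of them, and (ii) follows.

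Clearly (ii) implies (iii). Finally, assume (iii), and arrange $\mathbf a$ and $\mathbf b$ in decreasing order. The sets below are subsets of $[0,1]^n$.

Suppose that (2.1) fails for some $k$, and choose $t$ with $\sum_{i\le k}b_{[i]}<t<\sum_{i\le k}a_{[i]}$. Every point of $U=\{\mathbf b\cdot\mathbf x\ge t\}$ has $\sum x_i>k$. The set $V=\{\mathbf a\cdot\mathbf x>t\}$ contains the vertex whose first $k$ coordinates are $1$ and whose other coordinates are $0$. Lemma 2.4 with $\boldsymbol\lambda=(-1,\dots,-1)$ gives
$$
\mathsf P(\mathbf b\cdot\mathbf X\ge t)<\mathsf P(\mathbf a\cdot\mathbf X>t)
$$
for one of the distributions in (iii), a contradiction.

Suppose that (2.2) fails for some $k$, and choose $t$ with $\sum_{i\le k}b_{(i)}<t<\sum_{i\le k}a_{(i)}$. Every point of $U=\{\mathbf a\cdot\mathbf x\le t\}$ has $\sum x_i<k$. The set $V=\{\mathbf b\cdot\mathbf x<t\}$ contains the vertex whose last $k$ coordinates are $1$ and whose other coordinates are $0$. Lemma 2.4 with $\boldsymbol\lambda=(1,\dots,1)$ gives
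$$
\mathsf P(\mathbf a\cdot\mathbf X\le t)<\mathsf P(\mathbf b\cdot\mathbf X<t),
$$
again a contradiction. ∎

**Remark 3.6.** For $n=2$, the relation $\mathbf a\trianglelefteq\mathbf b$ means $a_{(1)}\le b_{(1)}$ and $a_{(2)}\le b_{(2)}$. On the other hand, if $\phi$ is strictly monotone and (1.2) holds, then $a_{(1)}<b_{(1)}\le b_{(2)}<a_{(2)}$ unless $\mathbf a$ is a permutation of $\mathbf b$. So no choice of $\phi$ extends the theorems of [8] to $\psi(x)=x$.

For general $n$ and decreasingly arranged weights, the admissible differences $\mathbf b-\mathbf a$ are described by $0\le T_k\le T_0$, in the notation of Lemma 3.4. This cone has $2^{n-1}$ extreme rays, generated by the vectors whose nonzero entries read $+1,-1,+1,\dots,-1,+1$. For instance,
$$
(2k,2k,\dots,4,4,2,2,0)\trianglelefteq(2k+1,2k-1,2k-1,\dots,3,3,1,1).
$$
Here $k$ of the weights decrease by one unit each, while the total weight increases by only one unit.

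**Remark 3.7.** The logarithmic and power criteria of [4, 8, 13], including their weak majorization versions, do not apply to the pair in (1.4). Each would require either $2\chi(4)\le\chi(5)+\chi(3)$ for a strictly concave $\chi$, or $\chi(1)+\chi(4)\le\chi(2)+\chi(3)$ for a strictly convex $\chi$.

**Remark 3.8.** Let the $X_i$ be as in Theorem 3.5(ii), let $c_1>\dots>c_n>0$, and put $\mu_i=\mathsf E[X_i\mid\mathbf c\cdot\mathbf X=t]$. Integrating (3.3) over the level sets gives, almost surely in $t$,
$$
\sum_{i=1}^{n-1}(\mu_i-\mu_{i+1})_+\le\mu_1 .
$$
In particular, $\mu_j\le\mu_i+\mu_k$ whenever $i<j<k$.

Applying Theorem 3.5 to $\mathbf a$ and $C\mathbf b$ determines the largest possible ratio between the quantiles of two linear combinations.

**Corollary 3.9.** *Let $\mathbf a,\mathbf b\in(0,\infty)^n$. The smallest $C$ such that $\sum a_iX_i\le_{\rm st}C\sum b_iX_i$ for all i.i.d. nonnegative log-concave $X_i$ is*
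$$
C=\max_{1\le k\le n}\max\left\{\frac{\sum_{i\le k}a_{[i]}}{\sum_{i\le k}b_{[i]}},\ \frac{\sum_{i\le k}a_{(i)}}{\sum_{i\le k}b_{(i)}}\right\}.
$$

The next corollary returns to Remark 3.4 of [8]. It gives the exact amount by which majorization falls short of a stochastic ordering.

**Corollary 3.10.** *Let $\mathbf a,\mathbf b\in\mathbb R_+^n$ with $\mathbf a\succeq_{\rm m}\mathbf b$, and put $\delta=\max_k\sum_{i\le k}(a_{[i]}-b_{[i]})$. For i.i.d. nonnegative log-concave $X_i$,*
$$
\sum_{i=1}^na_{[i]}X_i\le_{\rm st}\sum_{i=1}^nb_{[i]}X_i+\delta X_1 .\tag{3.8}
$$
*If, moreover, $X_i\le1$, then corresponding quantiles of $\sum a_iX_i$ and $\sum b_iX_i$ differ by at most $\delta$. In neither statement can $\delta$ be replaced by a smaller nonnegative constant valid for all such distributions.*

**Proof.** Arrange $\mathbf a$ and $\mathbf b$ in decreasing order, let $\mathbf e_1$ be the first unit vector, and let $\delta'\ge0$. For the pair $\mathbf a$ and $\mathbf b+\delta'\mathbf e_1$, condition (2.2) follows from $\mathbf a\succeq_{\rm m}\mathbf b$, and (2.1) holds exactly when $\delta'\ge\delta$. Theorem 3.5 gives (3.8) and its sharpness.

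If $X_i\le1$, then (3.8) implies $\mathbf a\cdot\mathbf X\le_{\rm st}\mathbf b\cdot\mathbf X+\delta$. Applying this to the variables $1-X_i$ and using $\sum a_i=\sum b_i$ gives $\mathbf b\cdot\mathbf X\le_{\rm st}\mathbf a\cdot\mathbf X+\delta$.

If $0\le\delta'<\delta$, choose $k$ and $t$ with $\sum_{i\le k}b_i<t<\sum_{i\le k}a_i-\delta'$. As in the proof of Theorem 3.5, Lemma 2.4 with $U=\{\mathbf b\cdot\mathbf x\ge t\}$ and $V=\{\mathbf a\cdot\mathbf x>t+\delta'\}$ shows that $\mathbf a\cdot\mathbf X\le_{\rm st}\mathbf b\cdot\mathbf X+\delta'$ can fail. ∎

For comparison, the pathwise bound on the quantile difference is $\frac12\sum|a_{[i]}-b_{[i]}|$. When the differences $a_{[i]}-b_{[i]}$ are $+1,-1,\dots,+1,-1$, this bound is $n/2$, whereas $\delta=1$.

## 4. Non-i.i.d. random variables

We first drop independence. Recall that a function $g$ is quasi-concave if all its level sets $\{g>u\}$ are convex.

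**Theorem 4.1.** *Let $(X_1,\dots,X_n)$ have a permutation invariant, quasi-concave density $g$ on $\mathbb R_+^n$ that satisfies (3.7) for some $m\ge0$. Then, for $\mathbf a,\mathbf b\in\mathbb R_+^n$,*
$$
\mathbf a\trianglelefteq\mathbf b\quad\Longrightarrow\quad\sum_{i=1}^na_iX_i\le_{\rm st}\sum_{i=1}^nb_iX_i .
$$

**Proof.** These are the only properties of $g$ used in the first paragraph of the proof of Theorem 3.5. ∎

**Remark 4.2.** Condition (3.7) holds with $m=0$ whenever $g$ is decreasing in each coordinate on $\mathbb R_+^n$. Theorem 4.1 therefore covers the uniform distribution on the positive part of an $\ell_r$ ball, $r\ge1$. It also covers every density that is a decreasing function of $x_1+\dots+x_n$, including multivariate Pareto densities with infinite mean. We do not know whether (3.7) can be omitted for exchangeable log-concave vectors.

We next drop identical distribution. In Theorems 4.5 and 4.6 of [8], the comparisons based on (1.2) carry over to variables ordered in likelihood ratio, once the weights are suitably arranged. For $\psi(x)=x$, only the trivial comparison carries over, under either monotone arrangement.

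**Theorem 4.3.** *Let $\mathbf a,\mathbf b\in\mathbb R_+^n$, and let $X_1\ge_{\rm lr}\dots\ge_{\rm lr}X_n$ range over independent nonnegative log-concave random variables. The following statements are equivalent:*

*(i) $\sum a_{[i]}X_i\le_{\rm st}\sum b_{[i]}X_i$ for all such variables;*

*(ii) $\sum a_{(i)}X_i\le_{\rm st}\sum b_{(i)}X_i$ for all such variables;*

*(iii) $a_{(i)}\le b_{(i)}$ for every $i$.*

**Proof.** Statement (iii) implies the other two pathwise. Suppose that (iii) fails. Note that the variables of Lemma 2.4 satisfy $X_1\ge_{\rm lr}\dots\ge_{\rm lr}X_n$ whenever $\lambda_1\ge\dots\ge\lambda_n$.

Arrange $\mathbf a$ and $\mathbf b$ in decreasing order, and choose $j$ and $t$ with $b_j<t<a_j$. Apply Lemma 2.4 with $\boldsymbol\lambda=\mathbf a$, $U=\{\mathbf a\cdot\mathbf x\le t\}$, $V=\{\mathbf b\cdot\mathbf x<t\}$ and $\mathbf v$ the $j$th unit vector. It gives $\mathsf P(\mathbf a\cdot\mathbf X\le t)<\mathsf P(\mathbf b\cdot\mathbf X<t)$, so (i) fails.

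Now arrange both vectors in increasing order, and again choose $j$ and $t$ with $b_j<t<a_j$. Apply Lemma 2.4 with $\boldsymbol\lambda=-\mathbf b$, $U=\{\mathbf b\cdot\mathbf x\ge t\}$, $V=\{\mathbf a\cdot\mathbf x>t\}$ and $\mathbf v$ the $j$th unit vector. It gives $\mathsf P(\mathbf b\cdot\mathbf X\ge t)<\mathsf P(\mathbf a\cdot\mathbf X>t)$, so (ii) fails. ∎

We end with the family considered in Example 4.11 of [8]. Within it, for $p\ge1$, log-concavity is exactly what is needed.

**Example 4.4.** Let $X_1,X_2,\dots$ be i.i.d. with the generalized gamma density
$$
f(x)=\frac{p\lambda^\alpha}{\Gamma(\alpha)}x^{\alpha p-1}e^{-\lambda x^p},\qquad x>0,
$$
where $p\ge1$ and $\alpha,\lambda>0$. For $n\ge3$, inequality (3.6) holds for all nonnegative $\mathbf a\trianglelefteq\mathbf b$ if and only if $\alpha p\ge1$. For gamma variables, this means shape at least one.

If $\alpha p\ge1$, then $f$ is log-concave and Theorem 3.5 applies. Suppose that $\gamma=\alpha p<1$. For $L\ge1$, take
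$$
\mathbf a=(L,1,0)\trianglelefteq\mathbf b=(L+\tfrac12,\tfrac12,\tfrac12),
$$
with zeros appended if $n>3$. Put $W=(X_2+X_3)/2$. The distribution function $F$ of $X_1$ satisfies $F(x)\le\kappa x^\gamma$ and $F(x)\sim\kappa x^\gamma$ as $x\downarrow0$, where $\kappa=\lambda^\alpha/\Gamma(\alpha+1)$. By dominated convergence, as $L\to\infty$,
$$
L^\gamma\,\mathsf P(\mathbf a\cdot\mathbf X\le t)\to\kappa\,\mathsf E(t-X_2)_+^\gamma,\qquad
L^\gamma\,\mathsf P(\mathbf b\cdot\mathbf X\le t)\to\kappa\,\mathsf E(t-W)_+^\gamma .
$$
The function $|(1-u)_+^\gamma-1+\gamma u|/u^2$ is bounded on $(0,\infty)$, and $\mathsf EW=\mathsf EX_2$. A second application of dominated convergence gives, as $t\to\infty$,
$$
t^{2-\gamma}\big[\mathsf E(t-X_2)_+^\gamma-\mathsf E(t-W)_+^\gamma\big]\to-\frac{\gamma(1-\gamma)}4\operatorname{Var}(X_1)<0 .
$$
Choosing first $t$ and then $L$ large, we obtain $\mathsf P(\mathbf a\cdot\mathbf X\le t)<\mathsf P(\mathbf b\cdot\mathbf X\le t)$. Hence (3.6) fails.
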